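# Removing the Truncation Error for Quantiles and Other Smooth Functionals of Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

Posterior draws of a functional of a Dirichlet process mixture are usually computed from a partial sum of the stick-breaking series, and are correct only in the limit. We give an algorithm that, in real-number arithmetic, reads finitely many terms and returns a draw with exactly the right distribution. It applies to any finite vector of functionals, linear or not, that is smooth in a weighted total variation norm, with computable local bounds and a nondegenerate influence function. The weight must have a known, finite logarithmic moment, and the corresponding tilt of the base measure must be available for sampling. For normal mixtures with a normal-inverse gamma base measure of shape $a>0$, the method covers any finite set of quantiles, distribution function values and density values, both a priori and given the latent parameters. The number $N$ of terms then satisfies $P(N>J)=O(J^{-1-a}\log J)$, so its mean is finite.

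**Key Words:** Dirichlet process mixing; Exact simulation; Influence function; Nonlinear functionals; Quantiles; Stick-breaking.

## 1. INTRODUCTION

Dirichlet process mixtures are commonly fitted with the random mixing distribution $G$ integrated out, as in Escobar and West (1995). Features of the population, such as its median or its hazard at a given time, are functionals $T(G)$, and to study them $G$ has to be restored. Gelfand and Kottas (2002) do this after the fit, using a partial sum $G_J$ of the series of Sethuraman (1994). Their Theorem 1 shows that $T(G_J)\to T(G)$ almost surely for bounded linear functionals. They also obtain convergence in quadratic mean for square integrable linear functionals, and in probability for quantiles at almost every level.

Much is now known about the size of such errors. Muliere and Tardella (1998) and Arbel, De Blasi, and Prünster (2019) stop the series when the omitted mass falls below a tolerance, and Moya and Walker (2022) use a related rule after a marginal fit. Ishwaran and James (2001) and Campbell, Huggins, How, and Broderick (2019) bound the effect of truncation on the law of the data. For a single mean, Guglielmi and Tweedie (2001) prove geometric convergence in total variation, and Guglielmi, Holmes, and Walker (2002) couple from the past up to a tolerance. Each of these methods leaves a positive error.

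Exact methods are scarcer. The closest is that of Devroye and James (2011), which samples a single Dirichlet mean of a bounded variable. Blanchet and Sigman (2011) and Chi (2012) treat classes of scalar perpetuities and infinitely divisible laws. For the related multivariate Dickman laws, the method of Grabchak and Zhang (2023) is exact when the spectral measure has finite support. The constructions of Walker (2007), Papaspiliopoulos and Roberts (2008), and Mena, Merkatas, Nicoleris, and Rodríguez (2026) give exact draws *from* $G$. Papaspiliopoulos and Roberts also handle a feature that finitely many terms determine, the heaviest atom. A quantile of a mixture is neither linear nor determined by finitely many terms, and we know of no earlier exact sampler for it.

This article replaces convergence by equality. Under the smoothness, nondegeneracy and tail assumptions of Section 2.2, we stop the series at a finite random index $N$ and adjust $2d$ weights, where $d$ is the dimension of $T$. The resulting finite mixing distribution $\hat G$ satisfies $T(\hat G)=T(\tilde G)$ almost surely for a genuine Dirichlet process $\tilde G$. We also bound the tail of $N$. For the normal mixtures used by Gelfand and Kottas, any finite set of quantiles, distribution function values and density values can be drawn jointly with $E(N)<\infty$.

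Several ingredients are borrowed. Deciding an inequality from converging bounds is the series method (Devroye 1986). Blanchet and Zhang (2020) combine guaranteed approximations with localization to sample diffusions exactly. Locating the rare large terms in advance follows Blanchet and Sigman (2011). Obtaining a density by varying finitely many coordinates is the stratification method of Davydov, Lifshits, and Smorodina (1998). We also use slice variables (Damien, Wakefield, and Walker 1999), and we fill the region under a density with boxes, as Marsaglia and Tsang (2000) do. Our contribution is to make these devices work for nonlinear functionals of $G$, whose conditional density itself depends on the unseen terms, and to control the number of terms needed.

Section 2 fixes notation and describes the functionals. Section 3 gives the algorithm and the general theorems, and Section 4 treats normal mixtures. Proofs are in the Appendix.

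## 2. DIRICHLET PROCESS MIXING

### 2.1 REVIEW

Let $z_1,z_2,\ldots$ be iid $\mathrm{Be}(1,\nu)$ and, independently, let $\theta_1,\theta_2,\ldots$ be iid from $G_0$ on $\Theta$. Define the *break points* $R_0=1$ and $R_j=\prod_{s\le j}(1-z_s)$, and the weights $\omega_j=R_{j-1}-R_j$. Then $G\sim \mathrm{DP}(\nu G_0)$ and its partial sums are
$$G=\sum_{j\ge1}\omega_j\delta_{\theta_j},\qquad G_J=\sum_{j<J}\omega_j\delta_{\theta_j}+R_{J-1}\delta_{\theta_J}.$$
We call $(z_j,\theta_j)$ the $j$th *term*.

Let $K(\cdot;\theta)$ be a family of distribution functions with densities $k(\cdot;\theta)$. For a mixing distribution $Q$, write $F(y;Q)=\int K(y;\theta)Q(d\theta)$. Its density is $f(y;Q)$ and its $p$th quantile, $0<p<1$, is $\eta_p(Q)$.

Given the latent parameters $\theta_1^*,\ldots,\theta_n^*$ of $n$ observations, $G$ is again a Dirichlet process, with parameter $\nu G_0+\sum_i\delta_{\theta_i^*}$ (Ferguson 1973). We allow $G_0$ to have atoms, so $(\nu,G_0)$ may denote either the prior parameters or the updated ones.

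We use the real-number model of Devroye (1986). Arithmetic, comparisons and elementary functions are exact, the given functions on $\Theta$ and the kernel can be evaluated, and uniform variables and draws from $G_0$ are available. Cost is measured by the number of terms read. The symbol $|\cdot|$ denotes the maximum norm of a vector and the induced norm of a matrix. A *unit* vector has Euclidean length one.

### 2.2 THE CLASS OF FUNCTIONALS

Fix a weight $M:\Theta\to[1,\infty)$. On the probability measures with $\int M\,dQ<\infty$, put $\|Q-Q'\|=\int M\,d|Q-Q'|$.

Let $T$ be an $\mathbb R^d$-valued functional with influence function $\dot T(Q;\theta)$, which need not be centered. For $\Gamma\ge1$, call $T$ *$\Gamma$-regular at $Q_0$* if the following hold for all probability measures $Q,Q'$ within distance $1/\Gamma$ of $Q_0$:
$$T(Q')-T(Q)=\int_0^1\!\!\int\dot T\big(Q+s(Q'-Q);\theta\big)\,(Q'-Q)(d\theta)\,ds,$$
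$$|\dot T(Q;\theta)|\le\Gamma M(\theta),\qquad |\dot T(Q;\theta)-\dot T(Q';\theta)|\le\Gamma M(\theta)\|Q-Q'\|. \tag{2.1}$$
All maps are taken to be measurable. Our assumptions are these.

**(A1)** The integral $\int\log M\,dG_0$ is finite and known. If it is positive, we can draw from the distribution proportional to $\log M\,dG_0$.

**(A2)** For each finitely supported $Q_0$ we can compute a number $\Gamma(Q_0)\in[1,\infty]$. When it is finite, $T$ is $\Gamma(Q_0)$-regular at $Q_0$, and $T(Q)$ and $\dot T(Q;\theta)$ can be computed to any prescribed accuracy for finitely supported $Q$ in the corresponding ball. These computations are deterministic. Almost surely, $\limsup_J\Gamma(G_J)<\infty$.

**(A3)** For almost every $G$, the law of $\dot T(G;\theta)$ under $\theta\sim G_0$ is not carried by an affine hyperplane.

Assumption (A1) is void when $M\equiv1$. For a linear functional $\int h\,dG$ one can take $M=\max(1,|h|)$. Finiteness in (A1) is then exactly the condition for $\int|h|\,dG<\infty$ almost surely (Feigin and Tweedie 1989). The next result supplies functionals satisfying (A2).

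**Proposition 1.** *Suppose $\int\log M\,dG_0<\infty$. Then (A2) holds if each coordinate of $T$ is of one of the following kinds.*

*(a) A polynomial functional $\int h\,dQ^{\otimes D}$, with $h$ symmetric and $|h(\theta_1,\ldots,\theta_D)|\le\prod_iM(\theta_i)$.*

*(b) A quantile $\eta_p(Q)$, where $k(\cdot;\theta)$ is positive and continuously differentiable on $\mathbb R$, with $k(\cdot;\theta)\le M(\theta)$ and $|k'(\cdot;\theta)|\le M(\theta)$.*

Linear functionals are the case $D=1$. Gini's mean difference and $\int f(y;Q)^2dy$ are polynomial with $D=2$.

## 3. EXACT INFERENCE FOR FUNCTIONALS

Section 3.1 specifies the algorithm, and Section 3.2 states what it achieves.

### 3.1 THE APPROACH

Finitely many terms do not determine $T(G)$. They can show, however, that a linear image of $T(G)$, with one auxiliary coordinate appended, lies in a small cube on which it is conditionally uniform. The unknown point can then be exchanged for a fresh uniform point of that cube.

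**Step 0: bounding the remainder.** The points $(-\log R_j,\theta_{j+1})$, $j\ge1$, form a Poisson process with intensity $\nu\,ds\,G_0(d\theta)$. Call a point $(s,\theta)$ *exceptional* if $s<2\log M(\theta)$. Thus index $j$ is exceptional when $M(\theta_{j+1})>R_j^{-1/2}$.

The number of exceptional points is Poisson with mean $2\nu\int\log M\,dG_0$. Generate these points first, drawing $\theta$ as in (A1) and $s$ uniformly on $(0,2\log M(\theta))$. Generate the other points as needed, in increasing order of $s$, by deleting the exceptional points from an independent copy of the process. With an independent $\theta_1$, the merged sequence has the stick-breaking law.

Let $L$ be the last exceptional index, or 0 if there is none. After $J$ terms we know whether $J\ge L+2$.

**Lemma 1.** *If $J\ge L+2$, then $\|G-G_J\|\le3R_J^{1/2}$.*

**Step 1: choosing $d$ break points to vary.** Proceed through stages $m=2,4,8,\ldots$. At stage $m$, read $2m$ terms, put $\kappa=R_m^{-1/8}$, and check that
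$$m\ge L+2,\qquad \kappa\ge30d,\qquad\Gamma(G_m)\le\kappa,\qquad \max_{m<j\le2m}M(\theta_j)\le\kappa. \tag{3.1}$$
If so, compute for each odd $j$ between $m$ and $2m$ an approximation, within $\kappa^{-4}$, to
$$\Delta_j=\dot T(G_m;\theta_{j+1})-\dot T(G_m;\theta_j).$$
The stage *succeeds* if $d$ of these approximations form the columns of an invertible matrix $A$ with $|A^{-1}|\le\kappa$. Stop at the first success, and let $I$ be the lexicographically first such set of indices. From now on $m$, $\kappa$ and $A$ refer to this stage and this set.

**Step 2: passing to a uniform distribution.** For $j\in I$ draw $U_j$ uniformly on $(0,1/R_j)$, and put
$$\Omega=\prod_{j\in I}\big(R_{j+1},\ \min(R_{j-1},1/U_j)\big).$$
Write $r=(R_j)_{j\in I}$. Let $\xi$ consist of all the atoms, all the other break points, and the $U_j$.

For $x\in\bar\Omega$, replacing $r$ by $x$ turns $G$ into
$$G^x=G+\sum_{j\in I}(x_j-R_j)(\delta_{\theta_{j+1}}-\delta_{\theta_j}).$$
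This is a probability measure that depends only on $\xi$ and $x$. Put $g(x)=A^{-1}T(G^x)$.

Let $\Pi$ be the coordinatewise projection onto $\bar\Omega$. For $y\in\mathbb R^d$, let $\rho(y)$ be the fixed point of
$$x\mapsto\Pi\{x+y-g(x)\}, \tag{3.2}$$
which is a contraction by Lemma 2(b) below. Put $q(y)=1/\det g'(\rho(y))$. With $V$ an independent uniform variable on $(0,1)$, define
$$\Psi(y,u)=\min\{\operatorname{dist}(\rho(y),\partial\Omega),\ u,\ q(y)-u\},\qquad X=\big(g(r),\ V/\det g'(r)\big).$$
For $J\ge2m$, define $G_J^x,g_J,\rho_J,q_J,\Psi_J$ and $X_J$ in the same way, starting from $G_J$. Put $\Lambda=2^d\kappa^9$.

**Lemma 2.** *Assume (A1) and (A2). On the event that Step 1 ends:*

*(a) given $\xi$, $r$ is uniform on $\Omega$;*

*(b) $|g'-\mathrm{Id}|\le1/2$ and $|g_J'-\mathrm{Id}|\le1/2$ on $\bar\Omega$;*

*(c) given $\xi$, $X$ is uniform on $\{\Psi>0\}\subset\mathbb R^{d+1}$;*

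*(d) $\Psi$ is $\Lambda$-Lipschitz, and $\sup|\Psi-\Psi_J|$ and $|X-X_J|$ are at most $\Lambda R_J^{1/2}$.*

We can therefore compute $X$, or a value of $\Psi$, to any accuracy $\epsilon$. Read terms up to the first $J\ge2m$ with
$$2\Lambda R_J^{1/2}\le\epsilon, \tag{3.3}$$
and evaluate $X_J$ or $\Psi_J$ within $\epsilon/2$. To evaluate $\rho_J$, iterate its contraction from the center of $\Omega$. The computed values of $\Psi$ then depend on $\xi$ but not on $(r,V)$, which is essential below.

**Step 3: rounding.** Call a dyadic cube of side $2^{-l}$ in $\mathbb R^{d+1}$ *safe* if the value of $\Psi$ at its center, computed to accuracy $2^{-l}$, exceeds $3\Lambda2^{-l}$.

For $l=0,1,2,\ldots$, find the dyadic cube of side $2^{-l}$ that contains $X$. To do so, compute $X$ to accuracies $2^{-l},2^{-l-1},\ldots$ until the distance from the approximation to the faces of the cubes exceeds the accuracy. Stop at the first $l$ for which the cube found is safe.

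Draw a fresh uniform point $(\hat y,\hat u)$ in that cube and return $\hat T=A\hat y$. Let $N$ be the number of terms read, with $N=\infty$ if the algorithm does not stop.

### 3.2 THEORETICAL JUSTIFICATION

The main result says that the algorithm stops and makes no error.

**Theorem 1.** *Under (A1)–(A3), $N<\infty$ almost surely, and $\hat T$ has exactly the distribution of $T(G)$. Moreover, on the same probability space there are random probability measures $\hat G$ and $\tilde G$ such that*
$$\tilde G\sim\mathrm{DP}(\nu G_0)\qquad\text{and}\qquad T(\hat G)=\hat T=T(\tilde G)\quad\text{almost surely}.$$
*Here $\hat G$ is obtained from $G_N$, and $\tilde G$ from $G$, by changing at most $2d$ weights. The measure $\hat G$ is determined by the variables that the algorithm has generated.*

A single bounded linear functional is either almost surely constant or, after rescaling, satisfies (A1)–(A3) with $M\equiv1$. So no extra hypothesis is needed in the setting of Theorem 1 of Gelfand and Kottas (2002). For linear functionals and quantiles in general, (A3) has a simple meaning.

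**Corollary 1.** *Assume (A1), and let $T$ consist of linear functionals and quantiles as in Proposition 1. Then (A3) holds if and only if $T(G)$ has a Lebesgue density. In particular, Theorem 1 applies whenever it has one.*

The number of terms depends on how far $T$ is from being degenerate. To measure this, put
$$\beta(Q,\zeta)=\inf_{v,t}\ G_0\{\theta:|v\cdot\dot T(Q;\theta)-t|\ge\zeta\},$$
where $v$ ranges over unit vectors and $t$ over $\mathbb R$. Put $c_0=1/(64d\nu)$.

**Theorem 2.** *Assume (A1), (A2), and $\int M^\gamma dG_0<\infty$ for some $\gamma>0$. There are constants $C,c>0$, depending only on $\nu$, $d$, $\gamma$ and $\int M^\gamma dG_0$, such that for $m=2,4,8,\ldots$ and $0<\lambda\le1$,*
$$P(N>Cm)\le P\big\{\Gamma(G_m)>e^{c_0m}\ \text{ or }\ \beta(G_m,e^{-c_0m})<\lambda\big\}+Ce^{-c\lambda m}. \tag{3.4}$$

Under uniform bounds the first term on the right vanishes for large $m$, which gives the following.

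**Corollary 2.** *In Theorem 2, suppose that almost surely $\Gamma(G_m)\le\Gamma$ and $\beta(G_m,\zeta)\ge\lambda$ for all $m$, with constants $\Gamma\ge1$ and $\zeta,\lambda\in(0,1]$. Then $N$ has an exponential tail and*
$$E(N)\le C\{1/\lambda+\log(\Gamma/\zeta)\},$$
*where $C$ depends on the same quantities as in Theorem 2.*

We end the section with two limits on what a sampler can do. Call a sampler *blind* if its only access to the base measure is a stream of independent draws. Ours is blind when $M\equiv1$.

**Theorem 3.** *Let $T(G)=\int\theta\,G(d\theta)$, and let $G_0$ be carried by $[0,\zeta]$, where $0<\zeta<1$. Put $G_0^{\epsilon,y}=(1-\epsilon)G_0+\epsilon\delta_y$. Consider a blind sampler that stops almost surely and is exact under $G_0$.*

*(a) If it is also exact under $G_0^{\epsilon,1}$ for all small $\epsilon$, then its expected number of draws under $G_0$ is at least $\nu\{\log(1/\zeta)-1-\log^+\nu\}$.*

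*(b) It cannot be exact under $G_0^{1/2,y}$ for every $y>1$.*

When $\Theta=[0,1]$ and $G_0$ is uniform on $\{0,\zeta\}$, Corollary 2 applies with $M\equiv1$, $\Gamma=1$, $\lambda=1/2$ and threshold $\zeta/2$. Part (a) then shows that its logarithmic term has the right order for blind samplers. Part (b) shows that unbounded functionals require some information beyond draws from $G_0$, such as that in (A1).

## 4. NORMAL MIXTURES

Let $\theta=(\mu,\sigma)$ and $K(y;\theta)=\Phi((y-\mu)/\sigma)$, where $\Phi$ is the standard normal distribution function, with density $\varphi$. Under a normal-inverse gamma law of shape $a>0$, the precision $\sigma^{-2}$ is gamma with shape $a$, and $\mu\mid\sigma\sim N(\mu_0,\tau\sigma^2)$.

Uniform bounds are not available here. A single diffuse component can carry a quantile far into the tail, where ordinary components have almost no influence on it. The algorithm may then have to wait for further diffuse components. The next theorem shows that the wait has finite mean, however small $a$ is.

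**Theorem 4.** *Let $G_0$ be a normal-inverse gamma law of shape $a>0$, or a mixture of such a law, with positive weight, and finitely many point masses. Let $T(G)$ consist of $\eta_p(G)$ at finitely many distinct levels $p\in(0,1)$, together with $F(t;G)$ and $f(t;G)$ at finitely many distinct points $t$. Take $M=\exp(\sigma^{-2})$, and take $\Gamma(\cdot)$ from the proof of Proposition 1. Then (A1)–(A3) hold, so the algorithm is exact, and*
$$P(N>J)\le CJ^{-1-a}\log J,\qquad J\ge2,$$
*where $C$ depends on $\nu$, $G_0$ and $T$. In particular, $E(N)<\infty$.*

The point masses allow the theorem to be applied given the latent parameters. Any function of an exact draw is again exact. This covers interquartile ranges, the log-likelihood, and hazards and cumulative hazards on a finite grid. It covers extreme value analysis, since the $p$th quantile of the maximum of $n'$ observations is $\eta_{p^{1/n'}}(G)$. Separate runs give contrasts of medians between populations with independent priors.

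These statements concern the step from the latent parameters to $T(G)$, so any error in the Markov chain that supplies those parameters remains. The bounds count terms rather than arithmetic operations. We have not optimized the constants, and we make no claim about running time in practice.

## APPENDIX: PROOFS

**Proof of Lemma 1:** We have $G-G_J=\sum_{j>J}\omega_j\delta_{\theta_j}-R_J\delta_{\theta_J}$, and $M(\theta_j)\le R_{j-1}^{-1/2}$ for $j\ge J$. Hence
$$\|G-G_J\|\le\sum_{j>J}(R_{j-1}-R_j)R_{j-1}^{-1/2}+R_J^{1/2}\le\int_0^{R_J}x^{-1/2}dx+R_J^{1/2}=3R_J^{1/2}.\qquad\square$$

**Proof of Proposition 1:** Regularity persists when $\Gamma$ is increased, so we may treat each coordinate separately and take the largest constant. Put $B=1+\int M\,dQ_0$. By Lemma 1, almost surely $\int M\,dG<\infty$ and $\|G_J-G\|\to0$.

(a) Take $\dot T(Q;\theta)=D\int h(\theta,\cdot)\,dQ^{\otimes(D-1)}$. Changing one factor at a time shows that $\Gamma(Q_0)=D^2B^{D-1}$ works. This is bounded along the sequence $G_J$.

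(b) Let $\eta=\eta_p(Q_0)$ and $0<f_*\le\min\{1,f(\eta;Q_0)\}$. We show that $\Gamma=16B/f_*^3$ works.

Uniformly in $y$, both $F(y;Q)$ and $f(y;Q)$ are 1-Lipschitz in $Q$. If $\|Q-Q_0\|\le1/\Gamma$, then $f(\cdot;Q)$ is $B$-Lipschitz, so $f(y;Q)\ge f_*/2$ for $|y-\eta|\le f_*/(4B)$. Since $1/\Gamma<f_*^2/(8B)$, the quantile $\eta_p(Q)$ lies inside this interval. It follows that $\eta_p$ is $(2/f_*)$-Lipschitz on the ball.

Implicit differentiation gives
$$\dot T(Q;\theta)=\frac{p-K(\eta_p(Q);\theta)}{f(\eta_p(Q);Q)}. \tag{A.1}$$
This is at most $2/f_*$ in absolute value. Its Lipschitz constant in $Q$ is at most
$$4M(\theta)/f_*^2+4(1+2B/f_*)/f_*^2\le\Gamma M(\theta).$$

For finitely supported measures, bisection computes $\eta_p$, and hence (A.1), to any accuracy. It also gives an admissible $f_*\ge\frac12\min\{1,f(\eta;Q_0)\}$, which we use to define $\Gamma(Q_0)$. The estimates above, applied at $Q_0=G$, show that $f(\eta_p(G_J);G_J)$ is eventually bounded away from zero. So $\limsup_J\Gamma(G_J)<\infty$. $\square$

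**Proof of Lemma 2:** (a) Fix $m$ and $I$, and let $E_{m,I}$ be the event that Step 1 ends with these values. The stages up to $m$ use only the atoms, $R_1,\ldots,R_m$ and $L$.

On $E_{m,I}$, for $j\in I$ and $x_j\in(R_{j+1},R_{j-1})$, we have $M(\theta_{j+1})\le\kappa\le x_j^{-1/2}$. Moving each $R_j$ to $x_j$ therefore leaves $L$ unchanged, and we stay in $E_{m,I}$. So this event is determined by the atoms and the other break points, and so are $\kappa$ and $A$.

The density of $(R_1,\ldots,R_J)$ on decreasing sequences is $\nu^JR_J^{\nu-1}\prod_{j<J}R_j^{-1}$. No two indices in $I$ are adjacent. Given the atoms and the other break points, the $R_j$, $j\in I$, are thus independent, with densities proportional to $1/x$ on $(R_{j+1},R_{j-1})$. Each pair $(R_j,U_j)$ then has constant conditional density on its support, which proves (a).

Note for later use that the $j$th side of $\Omega$ has length at least $\omega_{j+1}$.

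(b) By (3.1), $\|G^x-G\|\le2d\kappa R_m\le\kappa^{-4}$. Also $G^x-G_J^x=G-G_J$. By Lemma 1, both $G^x$ and $G^x_J$ lie within $7\kappa^{-4}\le1/\Gamma(G_m)$ of $G_m$.

Regularity gives $\partial T(G^x)/\partial x_j=\dot T(G^x;\theta_{j+1})-\dot T(G^x;\theta_j)$. By (2.1), this differs from the corresponding column of $A$ by at most $\kappa^{-4}+14\kappa^{-2}\le15\kappa^{-2}$. Hence $|g'-\mathrm{Id}|\le15d/\kappa\le1/2$. The same argument applies to $g_J$.

(c) By (b), the map (3.2) is a contraction with ratio $1/2$. Clearly $\rho(g(x))=x$. If $\rho(y)$ lies in the open box $\Omega$, the projection is inactive, so $g(\rho(y))=y$. The same holds for $g_J$ and $\rho_J$.

Thus $g$ is a diffeomorphism from $\Omega$ onto $\{y:\rho(y)\in\Omega\}$, and (b) gives $2^{-d}\le\det g'\le(3/2)^d$. By (a), $g(r)$ has conditional density proportional to $q$ on this set. So $X$ is uniform on the region under the graph of $q$ over this set, which is $\{\Psi>0\}$.

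(d) Regularity, (3.1) and Lemma 1 give
$$|g'(x)-g'(x')|\le4d^2\kappa^4|x-x'|,\qquad|g-g_J|\le3\kappa^2R_J^{1/2},\qquad|g'-g'_J|\le6d\kappa^3R_J^{1/2}.$$
By the contraction property, $\rho$ is 2-Lipschitz and $|\rho-\rho_J|\le6\kappa^2R_J^{1/2}$.

On the convex set $|Z-\mathrm{Id}|\le1/2$, the derivative of $1/\det Z$ in the direction $Z'$ is $-\operatorname{tr}(Z^{-1}Z')/\det Z$. So $1/\det Z$ is $d2^{d+1}$-Lipschitz there. It follows that $q$ is $16d^32^d\kappa^4$-Lipschitz and that $|q-q_J|\le60d^32^d\kappa^6R_J^{1/2}$. The latter bound also holds for $|X-X_J|$. Since $\kappa\ge30d$, part (d) follows. $\square$

**Proof of Theorem 1:** We first show that Step 1 ends. This is the only place where (A3) is used. Regard each stage as defined on the whole infinite sequence, whether or not it is reached. It suffices to show that stage $m$ succeeds with probability tending to one.

Almost surely $L<\infty$ and $m^{-1}\log\kappa\to1/(8\nu)$. By (A1), $\max_{j\le2m}\log M(\theta_j)=o(m)$. With (A2), this shows that (3.1) holds for all large $m$. By Lemma 1 and (A2), $G$ eventually lies in the regularity ball of $G_m$, and $\dot T(G_m;\theta)\to\dot T(G;\theta)$ for every $\theta$.

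Let $\pi(Q,t)$ be the probability that $d$ independent copies of $\dot T(Q;\theta')-\dot T(Q;\theta)$, with $\theta,\theta'$ iid from $G_0$, form a matrix with an inverse of norm less than $t$. Set it to zero where $\dot T$ is undefined. By (A3), at $Q=G$ such a column avoids any given proper subspace with positive probability. So $\pi(G,t)>0$ for some $t$, and Fatou's lemma gives $\liminf_m\pi(G_m,m)>0$ almost surely.

Given the first $m$ terms, the $\Delta_j$ supply $\lfloor m/(2d)\rfloor$ independent matrices of this kind. With probability tending to one, one of them has an inverse of norm less than $m$. For large $m$, changing its entries by at most $\kappa^{-4}$ leaves that norm below $2m\le\kappa$. Hence Step 1 ends almost surely.

Now work on $E_{m,I}$ and condition on $\xi$, which fixes the family of safe cubes. By Lemma 2(d), a cube of side $2^{-l}$ has two properties:

(i) if it is safe, then $\Psi>2^{-l}$ throughout it;

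(ii) if $\Psi>5\Lambda2^{-l}$ at one of its points, then it is safe.

Dyadic cubes are nested or disjoint, so the maximal safe cubes partition $\{\Psi>0\}$. By Lemma 2(c), $X$ almost surely lies in this set and on no dyadic face. Hence Step 3 ends, and it finds the maximal safe cube containing $X$. Given that cube, $X$ is uniform on it. Therefore $(\hat y,\hat u)$ and $X$ have the same conditional law given $\xi$.

In particular, $\rho(\hat y)$ has the conditional law of $r$. Put $\tilde G=G^{\rho(\hat y)}$. Summing over the events $E_{m,I}$ shows that $\tilde G$ has the law of $G$. Also $T(\tilde G)=Ag(\rho(\hat y))=\hat T$.

Finally, let $2^{-l}$ be the side of the last cube. The test of that cube used enough terms to ensure $\sup|\Psi-\Psi_N|\le2^{-l-1}$, by (3.3). So (i) gives $\Psi_N(\hat y,\hat u)>0$, and hence $\rho_N(\hat y)\in\Omega$. The measure $\hat G=G_N^{\rho_N(\hat y)}$ then satisfies $T(\hat G)=Ag_N(\rho_N(\hat y))=\hat T$. $\square$

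**Proof of Corollary 1:** If Step 1 ends almost surely, as it does under (A3), then $T(G)=Ag(r)$ has a density by Lemma 2(c).

For the converse, put $\psi_i(t,\theta)=h_i(\theta)-t_i$ for a linear coordinate and $\psi_i(t,\theta)=K(t_i;\theta)-p_i$ for a quantile. Let $\bar\psi(t)=\int\psi(t,\theta)G(d\theta)$ and write $T=T(G)$. Then $\bar\psi(T)=0$, and $\bar\psi'(T)$ is diagonal and invertible.

Let $\Theta_0$ be the set of $\theta$ for which $\psi(\cdot,\theta)$ lies in the support of its law under $G_0$, in the Polish space $C(\mathbb R^d,\mathbb R^d)$. Almost surely all atoms of $G$ lie in $\Theta_0$.

Suppose the condition in (A3) fails at $G$. By (A.1), $v\cdot\psi(T,\cdot)$ is then $G_0$-almost everywhere equal to a constant, for some unit $v$. This identity defines a closed set of functions, so it holds throughout $\Theta_0$. Integrating against $G$ shows that the constant is zero. Hence $T$ belongs to the nonrandom closed set
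$$Z=\{t:\ v\cdot\psi(t,\cdot)=0\text{ on }\Theta_0\text{ for some unit }v\}.$$

Choose such a $v=v(t)$ as a Borel function on $Z$. Then $v(t)\cdot\bar\psi(t)=0$ on $Z$. Suppose $T$ were a density point of $Z$ at which $v$ is approximately continuous. We would get $v(T)\cdot\bar\psi'(T)(t-T)=o(|t-T|)$ along a set of density one at $T$. This is impossible for a nonzero linear form.

So $T$ lies among the remaining points of $Z$, which form a nonrandom Lebesgue null set. If $T$ has a density, this has probability zero. $\square$

**Proof of Theorem 2:** Constants may change from line to line, and we may assume that $m$ is large. By Markov's inequality, index $j$ is exceptional with probability at most $\{\nu/(\nu+\gamma/2)\}^j\int M^\gamma dG_0$. Also $-\log R_j$ is a sum of $j$ independent exponential variables of rate $\nu$. So, outside an event of probability $Ce^{-cm}$,
$$L\le m-2,\qquad e^{-4m/\nu}\le R_{2m}\le R_m\le e^{-m/(2\nu)},$$
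$$M(\theta_j)\le e^{c_0m}\quad\text{and}\quad z_j\ge e^{-m}\qquad(j\le2m). \tag{A.2}$$
At stage $m$ we then have $\kappa\ge e^{4dc_0m}$.

Condition on the first $m$ terms, and suppose that $\Gamma(G_m)\le e^{c_0m}$ and $\beta(G_m,e^{-c_0m})\ge\lambda$. Split the $\Delta_j$ into $d$ groups, each of size at least $\lfloor m/(2d)\rfloor$, and choose one vector from each group in turn.

At each turn, take a unit $v$ orthogonal to the vectors already chosen. Each vector in the current group independently satisfies $|v\cdot\Delta_j|\ge e^{-c_0m}$ with probability at least $\lambda$. Except with probability $d(1-\lambda)^{\lfloor m/(2d)\rfloor}\le Ce^{-c\lambda m}$, we can choose such a vector every time. The resulting determinant is at least $e^{-dc_0m}$ in absolute value.

Under (A.2) the entries of this matrix are at most $2e^{2c_0m}$ in absolute value. By Cramer's rule its inverse has norm at most $d!\,2^de^{3dc_0m}\le\kappa/2$. Changing the entries by at most $\kappa^{-4}$ at most doubles this bound. So stage $m$ succeeds.

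Step 1 has therefore ended by stage $m$. By (A.2), at the stage where it ended, $\Lambda\le e^{Cm}$ and every side of $\Omega$ is at least $e^{-Cm}$.

Let $2^{-l}$ be the side of the last cube in Step 3, and let $2^{-l}W$ be the distance from $X$ to its boundary. Property (ii) above, with $\Psi\le1$, gives $2^{-l}\ge\Psi(X)/(10\Lambda)$. The faces of coarser cubes are no closer to $X$, so no accuracy finer than $2^{-l}W/4$ is ever requested. By (3.3),
$$N\le\min\big\{J\ge2m:\ R_J^{1/2}\le\Psi(X)W/(80\Lambda^2)\big\}. \tag{A.3}$$

Recall that $r$ is conditionally uniform on $\Omega$, and $X$ on the last cube. Outside an event of probability $Ce^{-m}$, the following are thus all at least $e^{-m}$: $V$, $1-V$, $W$, and the distance from each coordinate of $r$ to the ends of its interval, as a fraction of the length of that interval. Since $q\ge(2/3)^d$, the threshold in (A.3) is then at least $e^{-C'm}$ for a constant $C'$.

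For a large enough integer $C$, we have $P(R_{Cm}^{1/2}>e^{-C'm})\le e^{-cm}$. This proves (3.4). $\square$

**Proof of Corollary 2:** For every stage $m\ge c_0^{-1}\log(\Gamma/\zeta)$, (3.4) reads $P(N>Cm)\le Ce^{-c\lambda m}$. Successive stages differ by a factor of two, so summing the tail probabilities gives the claim. $\square$

**Proof of Theorem 3:** Let $N$ be the number of draws used under $G_0$. Obtain a stream from $G_0^{\epsilon,y}$ by independently replacing each draw by $y$ with probability $\epsilon$, and use the same auxiliary randomness in both runs. The runs coincide with probability at least $E(1-\epsilon)^N$.

Under $G_0$ the output is at most $\zeta$. Under $G_0^{\epsilon,y}$ with $y\ge1$, we have $T(G)\ge yB_\epsilon$, where $B_\epsilon=G(\{y\})\sim\mathrm{Be}(\nu\epsilon,\nu(1-\epsilon))$. Exactness thus requires
$$P(B_\epsilon>\zeta/y)\le1-E(1-\epsilon)^N.$$
For $\epsilon=1/2$ the right side is less than one, while the left side tends to one as $y\to\infty$. This proves (b).

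For (a), take $y=1$, bound the right side by $\epsilon E(N)$, divide by $\epsilon$, and let $\epsilon\to0$. Fatou's lemma gives
$$E(N)\ge\nu\int_\zeta^1x^{-1}(1-x)^{\nu-1}dx.$$
Finally, $1-(1-x)^{\nu-1}\le\min(1,\nu x)$, and $\int_0^1x^{-1}\min(1,\nu x)\,dx\le1+\log^+\nu$. $\square$

Theorem 4 needs a quantitative form of the linear independence of normal kernels.

**Lemma 3.** *Let $Y\ge1\ge b>0$, and let $t_1,\ldots,t_D\in[-Y,Y]$ be at mutual distances at least $b$. For a unit vector $(\alpha,\alpha')\in\mathbb R^{2D}$, put*
$$u(x)=\sum_i\{\alpha_i\Phi(t_i-x)+\alpha_i'\varphi(t_i-x)\}.$$
*There is a constant $C$, depending only on $D$, such that for every real $u_0$ the inequality $|u(x)-u_0|\ge(be^{-Y^2})^C$ holds on a subset of $[0,1]$ of measure at least $1/2$.*

**Proof:** Put $w=be^{-Y^2}\le e^{-1}$. Fix $x\in[0,1]$ and write $s_i=t_i-x$. For smooth $\chi$, let
$$\mathcal L(\chi)=\sum_i\{\alpha_i\chi(s_i)+\alpha'_i\chi'(s_i)\}.$$
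Then $u^{(j)}(x)=(-1)^j\mathcal L(\varphi^{(j-1)})$ for $j\ge1$.

By Hermite interpolation, there is a polynomial $S$ of degree less than $2D$ with $(S\varphi)(s_i)=\alpha_i$ and $(S\varphi)'(s_i)=\alpha_i'$. Thus $\mathcal L(S\varphi)=1$. The prescribed values of $S$ and $S'$ are at most $w^{-C}$ in absolute value, and the interpolation matrix has determinant $\pm\prod_{i<j}(s_i-s_j)^4$. By Cramer's rule, the coefficients of $S$ are at most $w^{-C}$, with a larger $C$.

The functions $\varphi,\varphi',\ldots,\varphi^{(2D-1)}$ are a basis for the products of $\varphi$ with polynomials of degree less than $2D$. Hence, for a constant $C_1$ and every $x\in[0,1]$,
$$\max_{1\le j\le2D}|u^{(j)}(x)|\ge w_1:=w^{C_1}.$$

The derivatives of $u$ up to order $2D+1$ are bounded by a constant. So $[0,1]$ can be cut into at most $C/w_1$ intervals, on each of which some fixed $u^{(j)}$, $1\le j\le2D$, has absolute value at least $w_1/2$.

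We now use the sublevel set estimate (Carbery, Christ, and Wright 1999, sec. 2): if $|u^{(j)}|\ge w'$ on an interval, with $j\ge1$, then the part of that interval where $|u-u_0|\le\epsilon$ has measure at most $C_j(\epsilon/w')^{1/j}$. For $\epsilon\le w_1/2$, the set $\{x\in[0,1]:|u-u_0|\le\epsilon\}$ therefore has measure at most $Cw_1^{-1}(\epsilon/w_1)^{1/(2D)}$. This is at most $1/2$ when $\epsilon$ is a large enough power of $w$. $\square$

**Proof of Theorem 4:** The functions $K$, $k$ and $|k'|$ are at most $\max(1,\sigma^{-2})\le M$. Since $\log M=\sigma^{-2}$, its integral is known, and tilting by it raises the gamma shape by one and reweights the point masses. So (A1) holds, and (A2) follows from Proposition 1. Also $\int M^\gamma dG_0<\infty$ for small $\gamma$. We now bound the first term on the right of (3.4).

Fix a small $\epsilon\in(0,1)$ and a large $H$, both chosen at the end. Put
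$$s=\{m/(H\log m)\}^{1/(2a)},\qquad Y=\sqrt{\epsilon m}.$$
Throughout, $m$ is large in terms of $\epsilon$ and $H$. Constants $C$ that appear in exponents depend on neither.

Call $\theta$ *wide* if $s\le\sigma\le2s$ and $0\le\mu/\sigma\le1$. Under the normal-inverse gamma law, $P(s\le\sigma\le2s)$ is at least a constant times $s^{-2a}$. Given such a $\sigma$, the density of $\mu/\sigma$ is bounded below on $[0,1]$. So there is a constant $c_1>0$, independent of $\epsilon$ and $H$, with the following property. Any set of wide $\theta$ whose section in $\mu/\sigma$ has measure at least $1/2$ for each $\sigma\in[s,2s]$ has $G_0$-probability at least
$$\lambda:=c_1s^{-2a}=c_1H(\log m)/m. \tag{A.4}$$

Write $y_p=\eta_p(G_m)$. Consider four events, in which $p$ and $t$ range over the levels and points defining $T$.

1. *$M(\theta_j)\le e^{\epsilon m}$ for $j\le m$, and $\omega_j\ge e^{-C\epsilon m}$ for $j\le\epsilon m$.* As in (A.2), this fails with exponentially small probability.

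2. *Every $|y_p|$ is at most $sY$.* We have $E\,F(y;G_m)=F(y;G_0)$. This is a mixture of a Student distribution with $2a$ degrees of freedom and finitely many normal distributions. Apply Markov's inequality to $F(-sY;G_m)$ and $1-F(sY;G_m)$. The event fails with probability $O((sY)^{-2a})=O(m^{-1-a}\log m)$.

3. *Some $\theta_j$ with $j\le\epsilon m$ is wide.* This fails with probability at most $e^{-\lambda\lfloor\epsilon m\rfloor}$.

4. *Every $|F(t;G_m)-p|$ is at least $e^{-C\epsilon m}$.* Since $K(t;\cdot)$ is not $G_0$-almost surely constant, there is a fixed $\zeta>0$ such that, except with exponentially small probability, some odd $j\le\epsilon m-1$ has $|K(t;\theta_{j+1})-K(t;\theta_j)|\ge\zeta$. Take the first such $j$, which depends only on the atoms. As in Lemma 2(a), given the atoms, the other break points and a slice variable, $R_j$ is uniform on an interval of length $\ell\ge\omega_{j+1}$. Now $F(t;G_m)$ is affine in $R_j$, with slope at least $\zeta$ in absolute value. So $|F(t;G_m)-p|<\zeta\ell e^{-\epsilon m}$ has probability at most $2e^{-\epsilon m}$. In view of event 1, event 4 fails with exponentially small probability.

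Suppose that all four events occur. The wide atom gives
$$f(y_p;G_m)\ge e^{-C\epsilon m}\varphi(Y+1)/(2s).$$
With event 1, this yields $\Gamma(G_m)\le e^{C\epsilon m}$ for a larger $C$. Moreover, $F(\cdot;G_m)$ is $e^{\epsilon m}$-Lipschitz. By event 4 and the distinctness of the levels and points, the $y_p$ and the $t$ are at mutual distances at least $e^{-C\epsilon m}$.

Fix a unit $v$ and $\sigma\in[s,2s]$. By (A.1), as a function of $x=\mu/\sigma$, the quantity $v\cdot\dot T(G_m;\theta)$ is a constant plus a multiple of a function $u$ as in Lemma 3. The nodes are the $y_p/\sigma$ and the $t/\sigma$. They lie in $[-Y,Y]$ and are at least $e^{-C\epsilon m}$ apart.

Up to sign, the coefficients are the coordinates of $v$, each divided by $f(y_p;G_m)$, by 1 or by $\sigma$. Their Euclidean norm is therefore at least $e^{-\epsilon m}$. Lemma 3 and (A.4) give
$$\beta(G_m,e^{-C\epsilon m})\ge\lambda.$$

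Choose $\epsilon$ so that $C\epsilon\le c_0$. Then choose $H$ so large that $e^{-\lambda\lfloor\epsilon m\rfloor}$ and the last term of (3.4) are $O(m^{-1-a})$. Theorem 2 gives $P(N>Cm)=O(m^{-1-a}\log m)$ along powers of two. The stated bound follows by monotonicity.

In particular, Step 1 ends almost surely. So $T(G)$ has a density by Lemma 2(c), and (A3) holds by Corollary 1. $\square$
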